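\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont,algorithm,algorithmic,cite}
\newcommand{\E}{\mathds{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\hd}[1]{\vspace{0.1cm}\noindent\textbf{#1}:}
\newcommand{\done}{\hfill$\blacksquare$\vspace{0.1cm}}

\begin{document}

\title{An Exact Prophet Inequality for Storage Control\\ under Arbitrarily Dependent Prices and Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data-driven storage controller typically fits a histogram to past prices, treats future prices as independent draws from it, and takes future demand as known. We determine what the histogram guarantees once both assumptions are removed. For every demand-weighted price histogram $F$ we give an explicit function $\Psi_F$ with the following property. If the best online policy saves $x$ per unit of demand in the long run, then perfect foresight saves at most $\Psi_F(x)$, however prices and demand depend on each other and on the past. The bound is tight for every $F$ and every $x$. One deterministic policy, which knows only the price range, attains it asymptotically on every individual input. This gives the optimal regret and competitive ratio for each histogram. The known worst-case ratio is the special case of a point mass. For storage with limited charging power, we prove a refined bound that is tight within a factor of $5$.
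\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{storage} system earns its savings from the order in which prices arrive. The most readily available description of a dynamic price, its histogram, says nothing about that order.

Wu \textit{et al.} \cite{wu} bridge this gap by assumption. They take prices to be independent and demand to be known, derive the optimal policy, called the expected threshold algorithm (ETA), and feed it a fitted histogram. Their regret bound covers a single one-shot load, and they leave open the case of coupled uncertainty in price and demand. Real prices, however, are strongly correlated in time, and they tend to rise when demand does.

Hence, we ask what a histogram guarantees with no assumption on dependence. A constant fraction of the offline savings is out of reach in general, because foresight profits from fluctuations that no online policy can exploit. The answer is instead a curve. Let prices lie in $[\ell,M]$, and let $F(z)$ be the share of demand that occurs at prices at most $z$. Define
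\begin{multline}
\Psi_F(x)=\mathrm{Area}\Big\{(m,u):\ \ell\le m\le M,\ F(m)\le u\le 1,\\
\int_m^M (u-F(z))^+dz\le x\Big\}.
\label{area}
\end{multline}
We prove that $\Psi_F(x)$ is exactly the supremum of the long-run offline saving rate, over all inputs with histogram $F$ on which no online policy saves more than $x$.

\subsection{Literature Review}
One line of research assumes independence across time. Correa \textit{et al.} obtain half of the offline trading profit for \textit{i.i.d.} prices in \cite{correa}. Azar \textit{et al.} obtain one third for independent prices and an initial stock in \cite{azar}. Aggarwal \textit{et al.} extend this to distinct buying and selling prices, and give nearly tight ratios for large capacities, in \cite{aggarwal}. Anunrojwong \textit{et al.} derive distribution-dependent regret rates for \textit{i.i.d.} prices in \cite{stars}. When prices are independent, such guarantees can be much stronger than ours. They do not cover arbitrary dependence.

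A second line allows arbitrary inputs and uses only the price range. Chau \textit{et al.} introduce the one-shot load decomposition and a competitive threshold policy in \cite{chau}. Yang \textit{et al.} \cite{yang} prove that the optimal competitive ratio for the electricity bill is $\alpha(M/\ell)$, where $\alpha=\alpha(\theta)>1$ solves
\begin{equation}
(1-1/\alpha)\,e^{1/\alpha}=1-1/\theta .
\label{alpha}
\end{equation}
The same constant appears in online search \cite{lorenz}. It grows like $\sqrt{\theta}$, so one price spike can make the guarantee weaker than that of having no storage. Regret bounds against a fixed class of policies, as in \cite{asgari}, also allow arbitrary inputs, but they do not compare with the offline optimum.

The closest mathematical results concern a single stopping decision. For arbitrarily dependent variables in $[0,1]$, Hill and Kertz show that an online value $x$ permits an offline value of at most $x-x\ln x$ \cite{hill}. Dubins and Schwarz bound the expected maximum of a centered martingale by its terminal standard deviation \cite{dubins}. Hobson finds the largest maximum of a martingale with given initial and terminal laws \cite{hobson}, extending Az\'ema and Yor \cite{azema}. Our extremal price process repeats a discrete relative of these martingales. Our learning step uses exponential weights \cite{cesa}, and it pays for changes of inventory in the manner of Abernethy and Kale \cite{abernethy}.

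\subsection{Our Contributions}
To our knowledge, the relation between online and offline savings for a given histogram has not been determined before. Our principal results are the following:
\begin{itemize}
\item \textit{Exact Frontier}: We prove the bound $\Psi_F$ for arbitrary joint laws of price and demand, and give an explicit policy that attains it (Theorem 1). In the storage model of \cite{wu}, the bound is tight for every histogram and every saving rate (Theorem 2).
\item \textit{Data-driven Policy}: One deterministic policy attains the frontier for all histograms at once, with no training data and no demand forecast (Theorem 3). It therefore has the optimal asymptotic regret and competitive ratio for each histogram (Proposition 1).
\item \textit{Practical Storage Systems}: The guarantees allow efficiency losses and power limits. A charging limit leads to a sharper bound, which is tight within a factor of $5$ regardless of capacity and power (Theorem 4).
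\end{itemize}

Section \ref{sec:dec} presents the model and decomposes it by price level. Section \ref{sec:main} contains the main results. Section \ref{sec:cases} evaluates the frontier in closed form, and Section \ref{sec:con} concludes.

\section{Price-level Decomposition}
\label{sec:dec}
At each time $t=1,\dots,T$, the consumer observes a price $p(t)$, a charging price $\tilde p(t)\ge p(t)$, a demand $d(t)\ge0$ and a charging limit $r(t)\in[0,B]$, where $B$ is the capacity. Both prices lie in $[\ell,M]$, with $0\le\ell<M$. The consumer then chooses the stored energy $s(t)\in[0,B]$ subject to
\begin{equation}
-d(t)\le s(t)-s(t-1)\le r(t),\qquad s(0)=0 .
\end{equation}
Let $b(t)$ and $c(t)$ be the positive and negative parts of $s(t)-s(t-1)$. Relative to having no storage, the schedule saves
\begin{equation}
S=\sum\nolimits_t \big(p(t)c(t)-\tilde p(t)b(t)\big).
\end{equation}

We call the case $\tilde p=p$, $r=B$ the \emph{basic model}. It is the model of \cite{wu}. A round-trip loss corresponds to $\tilde p>p$, and a discharging limit to capping $d(t)$.

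The input may have any joint law, and a deterministic sequence is a special case. Let $L=\E\sum_t d(t)\in(0,\infty)$, and let $N=L/B$ measure the horizon in full storage cycles. Define
\begin{align}
F(z)&=\frac1L\,\E\sum\nolimits_t d(t)\ind\{p(t)\le z\},\\
A(z)&=\frac1L\,\E\sum\nolimits_t r(t)\ind\{\tilde p(t)\le z\}.
\end{align}
We call $F$ the \emph{histogram} and denote its mean by $\mu$. The \emph{saving rate} of a policy is $\E[S]/L$, so a policy with saving rate $x$ pays $\mu-x$ per unit of demand. We write $y$ for the saving rate of the offline optimum, and $x^*$ for the supremum over online policies that know the law of the input.

\subsection{Offline Savings}
The one-shot decomposition slices the demand into layers. We slice the price axis instead, which needs no knowledge of future demand and remains valid under power limits.

For $m\in\mathbb R$, \emph{policy $m$} charges as much as possible when $\tilde p(t)\le m$, discharges as much as possible when $p(t)>m$, and idles otherwise. Denote its schedule by $s_m,b_m,c_m$, its savings by $G(m)$, and its normalized throughput by
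\begin{equation}
\varphi(m)=\frac1L\,\E\sum\nolimits_t c_m(t)\ \le\ 1-F(m).
\end{equation}

\hd{Lemma 1} The offline saving rate is $y=\int_\ell^M\varphi(m)\,dm$.
\vspace{0.1cm}

This is a level-set identity of the kind familiar from greedy algorithms. Appendix A gives a direct proof.

\subsection{Online Savings}
Policy $m$ cannot have a large throughput without trading at prices far from $m$, because the histogram limits the volume available near $m$. To quantify this, define for $\phi\ge0$
\begin{align}
\Gamma^+(m,\phi)&=\int_m^\infty\big(\phi-F(z)+F(m)\big)^+dz,\\
\Gamma^-(m,\phi)&=\int_{-\infty}^m\big(\phi-A(m)+A(z)\big)^+dz,
\end{align}
and let $\Gamma=\Gamma^++\Gamma^-$. The first integral is infinite when $\phi>1-F(m)$, and the second when $\phi>A(m)$.

\hd{Lemma 2} For every $m\in[\ell,M]$,
\begin{equation}
\E[G(m)]/L\ \ge\ \Gamma(m,\varphi(m))-M/N .
\end{equation}

\hd{Proof} We have
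\begin{equation*}
G(m)=\sum_t c_m(p-m)+\sum_t b_m(m-\tilde p)-m\,s_m(T),
\end{equation*}
and $m\,s_m(T)\le MB$.

The first sum equals $\int_m^\infty\sum_t c_m\ind\{p>z\}\,dz$. The expected discharge at prices in $(m,z]$ is at most $L(F(z)-F(m))$. Hence the expected integrand is at least $L(\varphi(m)-F(z)+F(m))^+$.

The second sum equals $\int_{-\infty}^m\sum_t b_m\ind\{\tilde p\le z\}\,dz$. The total charge is at least the total discharge, and the expected charge at prices in $(z,m]$ is at most $L(A(m)-A(z))$. Hence the expected integrand is at least $L(\varphi(m)-A(m)+A(z))^+$. \done

For $x\ge 0$, set
\begin{equation}
\psi_x(m)=\max\{\phi\ge0:\Gamma^+(m,\phi)\le x\}.
\end{equation}
Then $\int_\ell^M\psi_x(m)\,dm$ is the function $\Psi_F(x)$ in (\ref{area}). Define $\Psi_{F,A}$ in the same way, with $\Gamma$ in place of $\Gamma^+$. Both functions are nondecreasing, and $\Psi_{F,A}\le\Psi_F$. Moreover, $\Psi_F(0)=0$, and $\Psi_F(x)=\mu-\ell$ for $x\ge\mu-\ell$.

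\hd{Remark} The constraints are linear, and the saving in each slot is concave in $s(t)-s(t-1)$. For any probability measure $w$, the \emph{mixture} $s(t)=\int s_m(t)\,dw(m)$ is therefore a deterministic online policy that saves at least $\int G\,dw$.

\section{Optimal Control Framework}
\label{sec:main}
We first assume that the histogram is known and identify the optimal policy. We then remove this assumption.

\subsection{Threshold Control Policy with Exact Histogram}
Fix a target $0<x<\mu-\ell$. Let $F^{-1}(u)=\inf\{z:F(z)\ge u\}$. For $u\in[0,1]$, Fubini's theorem gives
\begin{equation}
D(m,u):=\int_m^M\!(u-F(z))^+dz=\int_0^u\!(F^{-1}(v)-m)^+dv .
\label{D}
\end{equation}
The function $u_x(m):=F(m)+\psi_x(m)$ is the largest $u\le 1$ with $D(m,u)\le x$. It is nondecreasing in $m$.

Since $D(\ell,1)=\mu-\ell$, there is a unique $\bar m\in(\ell,M)$ with $D(\bar m,1)=x$. For $m\ge\bar m$ we have $u_x(m)=1$. For $\ell\le m\le\bar m$, put $z_x(m)=F^{-1}(u_x(m))$. Then
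\begin{equation}
x=D(m,u_x(m))=\int_m^{z_x(m)}\big(u_x(m)-F(z)\big)dz ,
\label{level}
\end{equation}
and in particular $z_x(m)-m\ge x$.

The \textit{histogram threshold algorithm} (HTA) is the mixture whose density on $[\ell,\bar m]$ is
\begin{equation}
\frac{1}{Z\,(z_x(m)-m)},\qquad Z=\int_\ell^{\bar m}\frac{dm}{z_x(m)-m}.
\label{hta}
\end{equation}

\hd{Theorem 1} Every input satisfies
\begin{equation}
y\le\Psi_{F,A}(x^*+M/N)\le\Psi_F(x^*+M/N).
\label{prophet}
\end{equation}
On every input with histogram $F$, the saving rate of HTA is at least
\begin{equation}
x+\frac{y-\Psi_F(x)}{Z}-\frac MN .
\end{equation}
In particular, HTA saves at least $x-M/N$ whenever $y\ge\Psi_F(x)$.

\hd{Proof} Policy $m$ is online, so Lemma 2 gives $\Gamma(m,\varphi(m))\le x^*+M/N$ for all $m$. Together with Lemma 1, this proves (\ref{prophet}).

For $m\le\bar m$, restrict the integral defining $\Gamma^+$ to $[m,z_x(m)]$ and drop the positive part. By (\ref{level}),
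\begin{equation*}
\Gamma^+(m,\varphi(m))\ge x+\big(\varphi(m)-\psi_x(m)\big)\big(z_x(m)-m\big).
\end{equation*}
Integrating against (\ref{hta}) and using Lemma 2, we find that HTA saves at least $x+Z^{-1}\int_\ell^{\bar m}(\varphi-\psi_x)\,dm-M/N$. On $[\bar m,M]$ we have $\varphi\le1-F=\psi_x$. The last integral is therefore at least $y-\Psi_F(x)$. \done

\subsection{Optimality of HTA}
Theorem 1 treats each price level separately and uses only fixed thresholds. It could therefore be loose in two ways: no single input need be worst at all levels, and adaptive policies could do better. We show that neither happens.

\hd{Theorem 2} Let $F$ be any distribution on $[\ell,M]$, let $0<x<\mu-\ell$, and let $\varepsilon>0$. In the basic model, there is a price process and a deterministic periodic demand such that, over any whole number of periods, the histogram is $F$ and
\begin{equation}
x^*=x,\qquad y\ge\Psi_F(x)-\varepsilon .
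\end{equation}

\hd{Proof} Choose $n$ so that $h=(\bar m-\ell)/n<\min\{x,\varepsilon\}$. For $0\le j\le n$, let $m_j=\ell+jh$ and $u_j=u_x(m_j)$, so that $u_n=1$. Set $u_{-1}=F_0=0$, and
\begin{equation*}
F_j=\frac1h\int_{m_{j-1}}^{m_j}F(z)\,dz,\qquad 1\le j\le n.
\end{equation*}
Since $z_x(m_{j-1})\ge m_{j-1}+x>m_j$, for $j\ge1$ we have
\begin{equation}
F^{-1}(u_{j-1})>m_j\quad\text{and}\quad F_j\le F(m_j)<u_{j-1}.
\label{gap}
\end{equation}

\textit{The process.} A period has $n+2$ slots. Demand is $B$ in the last slot and zero in the others. Let $q$ be the last price of the previous period; for the first period, draw $q$ from $F$. The period starts at level
\begin{equation*}
J=\min\{n,\lfloor (q-\ell)/h+V\rfloor\},
\end{equation*}
where $V$ is uniform on $[0,1)$. At level $j$ the price is $m_j$. In the next slot, the process \emph{exits} with probability
\begin{equation*}
(u_j-u_{j-1})/(u_j-F_j),
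\end{equation*}
and otherwise moves to level $j-1$. This probability equals $1$ for $j=0$, and by (\ref{gap}) it is less than $1$ for $j\ge1$. On exit, the price jumps to $F^{-1}(U)$, with $U$ uniform on $(u_{j-1},u_j]$, and stays there until the period ends. All draws use fresh randomness.

\textit{The histogram.} Suppose $q\sim F$. Then $\Pr(J<j)=F_j$. We claim that level $j$ is visited with probability $u_j-F_j$. This holds for $j=n$. If it holds for $j$, then level $j-1$ is visited with probability
\begin{equation*}
(u_{j-1}-F_j)+(F_j-F_{j-1})=u_{j-1}-F_{j-1},
\end{equation*}
which proves the claim. The exit thus occurs from level $j$ with probability $u_j-u_{j-1}$. Hence $U$ is uniform on $(0,1]$, and the last price again has law $F$. By induction over periods, the histogram is $F$.

\textit{Online savings.} Summation by parts shows that, when $\tilde p=p$,
\begin{equation}
S\le\sum\nolimits_{t<T}s(t)\big(p(t+1)-p(t)\big).
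\label{parts}
\end{equation}
An online policy therefore saves at most $B$ times the expected sum of the positive conditional drifts of the price. This remains true if it observes the state of the process.

Between periods the drift is $\min\{q,\bar m\}-q\le0$, and after an exit it is zero. At level $j\ge1$, the drift multiplied by $u_j-F_j$ is
\begin{equation*}
\int_{u_{j-1}}^{u_j}\big(F^{-1}(v)-m_j\big)dv-h\,(u_{j-1}-F_j).
\end{equation*}
By (\ref{D}) and (\ref{gap}), the first term equals $D(m_j,u_j)-D(m_j,u_{j-1})$, and the second equals $D(m_{j-1},u_{j-1})-D(m_j,u_{j-1})$. By (\ref{level}), their difference is $x-x=0$.

At level $0$, the drift multiplied by the probability $u_0$ of a visit is $D(\ell,u_0)=x$. Hence $x^*\le x$. Filling the storage at level $0$ and emptying it in the last slot attains $x$.

\textit{Offline savings.} With foresight, one can fill the storage just before the exit. The exit level is at least $j$ with probability $1-u_{j-1}$. Since $u_x$ is nondecreasing,
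\begin{align*}
y&\ge\mu-\ell-h\sum\nolimits_{j=1}^n(1-u_{j-1})\\
&\ge\int_\ell^M\!(1-F)\,dm-\int_\ell^M\!(1-u_x)\,dm-h=\Psi_F(x)-h .
\end{align*}
This completes the proof. \done

\hd{Remark} The demand in Theorem 2 is known in advance, whereas HTA uses no forecast. A demand forecast therefore cannot improve the frontier.

Constant demand does not help either, provided prices are updated often. Repeat the last slot of each period $k$ times, and place demand $B/k$ in every slot. Both bounds per period remain valid. As $k\to\infty$, the demand per period tends to $B$ and the histogram tends to $F$.

\subsection{Data-driven Control Framework}
HTA needs the histogram and a target. We remove both by learning the mixture online.

Divide time into \emph{epochs}, each ending at the first slot in which its accumulated demand reaches $B$. Let $G_k(m)$ be the savings of policy $m$ over the first $k$ epochs, with $G_0=0$. Algorithm 1 describes the resulting policy, which we term data-driven HTA (DHTA).

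\begin{algorithm}[h]
\caption{DHTA}
\begin{algorithmic}[1]
\REQUIRE capacity $B$ and price range $[\ell,M]$.
\FOR{epoch $k=1,2,\dots$}
\STATE Set $\eta_k=1/(4MB\sqrt k)$.
\STATE Let $w_k$ be the probability measure on $[\ell,M]$ with density proportional to $\exp(\eta_kG_{k-1}(m))$.
\FOR{each slot $t$ of the epoch}
\STATE Observe the input and advance every policy $m$.
\STATE Set $a(t)=\int\big(s_m(t)-s_m(t-1)\big)\,dw_k(m)$.
\STATE Set $s(t)=\min\{B,\max\{0,s(t-1)+a(t)\}\}$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Thresholds that are not separated by an observed price behave identically. Slot $t$ therefore takes $O(t)$ operations.

\hd{Theorem 3} Fix any deterministic input, with its own $F$, $A$, $N$ and $y$. The saving rate $x$ of DHTA satisfies $x+\delta\ge0$ and
\begin{equation}
y\le\Psi_{F,A}(x+\delta)+\delta\le\Psi_F(x+\delta)+\delta,
\end{equation}
where
\begin{equation}
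\delta=\frac MN\Big(1+4\sqrt{N+1}\,\big(1+\ln(N+1)\big)\Big).
\end{equation}

The proof is in Appendix B. Note that $\delta=O(M\ln N/\sqrt N)$, however many price updates occur in a storage cycle.

\hd{Remark} Theorem 3 concerns the realized histogram, and Theorem 2 applies to it as well. In that construction, each period reaches level $0$ with probability bounded away from zero, and the process then regenerates. The realized histogram and the realized rate of the foresighted schedule thus converge almost surely to their means.

The frontier is also stable. If $e=\int|F-F'|\,dz$, then replacing $F$ by $F'$ changes $D$ by at most $e$, so $\Psi_{F'}(x)\le\Psi_F(x+e)+e$.

\subsection{Optimal Regret and Competitive Ratio}
The frontier determines the two usual performance metrics. With suprema over $0\le x\le\mu-\ell$, and with $\ell>0$ in the second formula, define
\begin{equation}
R(F)=\sup_x\big(\Psi_F(x)-x\big),\qquad
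\beta(F)=\sup_x\frac{\mu-x}{\mu-\Psi_F(x)} .
\end{equation}

\hd{Proposition 1} On every deterministic input, the saving rate $x$ of DHTA satisfies
\begin{align}
y-x&\le R(F)+2\delta,\\
\mu-x&\le\beta(F)(\mu-y)+(1+\beta(F))\delta .
\end{align}
In the basic model, no online policy can guarantee a smaller constant than $R(F)$ or $\beta(F)$ in expectation as $N\to\infty$. This holds for every $F$, even if the policy knows the demand and the law of the prices.

\hd{Proof} For every $x'\ge0$, we have $\Psi_F(x')-x'\le R(F)$ and $\mu-x'\le\beta(F)(\mu-\Psi_F(x'))$. Take $x'=x+\delta$ and apply Theorem 3. For the converse, the endpoints of the suprema give the trivial values $0$ and $1$, and Theorem 2 applies at every interior point. \done

\subsection{Limited Charging Power}
The process in Theorem 2 relies on filling the storage during a brief dip in price. A charging limit prevents this, and $\Psi_{F,A}$ can then be much smaller than $\Psi_F$. We show that $\Psi_{F,A}$, which DHTA attains, has the right order in this case.

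\hd{Theorem 4} Let $\tilde p=p$, $d(t)=1$ and $r(t)=\rho$, where $B$ and $B/\rho$ are positive integers. For every finitely supported $F$ on $[\ell,M]$ and every $x>0$, there is a price process with $p(t)\sim F$ for all $t$, and hence $A=\rho F$, such that
\begin{equation}
\limsup_{T\to\infty}x^*\le x,\qquad
\liminf_{T\to\infty}y\ge\tfrac15\,\Psi_{F,\rho F}(x).
\end{equation}
For $\rho=1$, the constant $1/5$ improves to $1/3$.
\vspace{0.1cm}

Finite support covers the histogram of any recorded trace. The proof, in Appendix C, bounds the throughput at each price level by the conductance of an electrical network.

\section{Case Studies}
\label{sec:cases}
We now evaluate the frontier analytically. Write $\Delta=M-\ell$.

\subsection{A Square-root Law}
\hd{Proposition 2} Let $f$ be the density of the absolutely continuous part of $F$. Then $\Psi_F(x)\le\sqrt{2\Delta x}$ for all $x\ge0$, and
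\begin{equation}
\lim_{x\downarrow0}\frac{\Psi_F(x)}{\sqrt{2x}}=\int_\ell^M\sqrt{f(m)}\,dm .
\end{equation}

\hd{Proof} For $u\in[0,1]$, the set of $m\in[\ell,M]$ with $D(m,u)\le x$ is an interval $[m_u,M]$. By Fubini's theorem,
\begin{equation}
\int_\ell^M\psi_x^2\,dm=2\int_0^1\!\!\int_{m_u}^M(u-F(m))^+dm\,du\le2x .
\label{L2}
\end{equation}
The Cauchy--Schwarz inequality gives the first claim.

For almost every $m$, $F$ is differentiable at $m$ with derivative $f(m)$. At such a point, $\Gamma^+(m,\phi)/\phi^2\to1/(2f(m))$ as $\phi\downarrow0$, with limit $\infty$ if $f(m)=0$. Hence $\psi_x(m)/\sqrt{2x}\to\sqrt{f(m)}$. By (\ref{L2}), these functions are bounded in $L^2[\ell,M]$. They are thus uniformly integrable, and their integrals converge. \done

Consequently, if foresight saves $y$ per unit of demand in the long run, then DHTA saves at least $y^2/(2\Delta)$, whatever the input.

Where $f(m)>0$, we also have $z_x(m)-m\sim\sqrt{2x/f(m)}$. For small targets, HTA thus allocates capacity to thresholds in proportion to the \emph{square root} of the price density.

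\subsection{Three Histograms}
\textit{Uniform prices.} Here $\psi_x(m)=\min\{\sqrt{2x/\Delta},(M-m)/\Delta\}$. For $x\le\Delta/2$, this gives
\begin{equation}
\Psi_F(x)=\sqrt{2\Delta x}-x,\qquad R(F)=\Delta/4 .
\end{equation}
The constant $2$ in $y^2/(2\Delta)$ is therefore sharp.

\textit{A point mass at $M$.} Here $\psi_x(m)=\min\{1,x/(M-m)\}$, so for $x\le\Delta$,
\begin{equation}
\Psi_F(x)=x+x\ln(\Delta/x).
\end{equation}
This is the curve of Hill and Kertz \cite{hill}. The function $\beta(M-\Psi_F(x))-(M-x)$ is minimized at $x=\Delta e^{-1/\beta}$. Setting the minimum to zero gives (\ref{alpha}), so $\beta(F)=\alpha(M/\ell)$.

The upper bound of \cite{yang}, combined with Theorem 2, shows that no histogram has a larger ratio. The classical ratio thus describes a consumer whose entire demand arrives at the price cap.

\textit{Rare spikes.} Let $F$ place mass $\epsilon$ at $M$ and the rest at $\ell$. Then $\psi_x(m)=\min\{\epsilon,x/(M-m)\}$, so for $x\le\mu-\ell$,
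\begin{equation}
\Psi_F(x)=x+x\ln\frac{\mu-\ell}{x},\qquad\beta(F)=\alpha(\mu/\ell).
\end{equation}
The mean price replaces the price cap. For $\ell=20$, $M=2000$ and $\epsilon=0.01$, the ratio based on the range is about $7.4$, while $\beta(F)\approx1.30$.

\subsection{Comparison with Existing Policies}
Take the basic model with $B=d(t)=1$. Let the price be $1$ during the first half of the horizon, and alternate between $3$ and $5$ during the second half. As $T\to\infty$, we have $\mu\to2.5$ and $y\to1/2$.

Given the exact histogram, ETA charges only at prices up to $\mu$. The algorithm of \cite{yang} charges only at prices up to $M/\alpha(5)\approx2.64$. Both saving rates tend to zero, so a positive offline rate guarantees neither policy a positive rate. Every threshold in $[3,5)$ has rate tending to $1/2$, and by (\ref{quantile}) below, so does DHTA.

\section{Conclusion}
\label{sec:con}
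We have determined the exact relation between online and offline savings for every price histogram, with no assumption on how prices and demand are coupled. Mixtures of fixed thresholds attain it, and the mixture can be learned during operation.

Several questions remain. Under a fixed charging limit, we know the frontier only within a factor of $5$. We do not claim that the convergence rate in Theorem 3 is optimal. Finally, our results are worst-case guarantees, and we have not tested the policies on market data.

\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Proof for Lemma 1}
It suffices to treat a deterministic input. For any schedule, define
\begin{equation*}
S_m=\sum\nolimits_t\big(c(t)\ind\{p(t)>m\}-b(t)\ind\{\tilde p(t)>m\}\big),
\end{equation*}
so that $S=\int_0^\infty S_m\,dm$. Let $C(m)=\sum_tc_m(t)$, which vanishes outside $[\ell,M)$. We show that every schedule has $S_m\le C(m)$, and that one schedule has equality for all $m$.

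\textit{Upper bound.} Fix $t$, and write $s=s(t-1)$, $s'=s(t)$ and $\sigma_m=s_m(t-1)$. We claim that
\begin{multline}
c\,\ind\{p>m\}-b\,\ind\{\tilde p>m\}+(s'-s_m(t))^+\\
\le c_m(t)+(s-\sigma_m)^+ .
\label{step}
\end{multline}
For $m\ge\tilde p$, $p\le m<\tilde p$ and $m<p$, the state $s_m(t)$ equals $\min\{\sigma_m+r,B\}$, $\sigma_m$ and $(\sigma_m-d)^+$, respectively. Since $0\le s'\le B$, in these three ranges (\ref{step}) is equivalent to
\begin{align}
(s'-r-\sigma_m)^+&\le(s-\sigma_m)^+,\tag{i}\\
(s'-\sigma_m)^+&\le(s-\sigma_m)^++(s'-s)^+,\tag{ii}\\
(\sigma_m-s'-d)^+&\le(\sigma_m-s)^+.\tag{iii}
\end{align}
All three hold, because $s'-r\le s\le s'+d$. Summing (\ref{step}) over $t$ gives $S_m\le C(m)$.

\textit{Equality.} By induction on $t$, $s_m(t)$ is nondecreasing in $m$. Hence $\sigma_m\ge\sigma_{\tilde p}$ in (i), $\sigma_p\le\sigma_m\le\sigma_{\tilde p}$ in (ii), and $\sigma_m\le\sigma_p$ in (iii). Set $s(T)=0$, and build the schedule backwards as follows.
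\begin{itemize}
\item If $s'<\sigma_p$, take $s=\min\{s'+d,\sigma_p\}$. Both sides of (i) and (ii) vanish. In (iii), either $s=s'+d$ or both sides vanish.
\item If $s'>\sigma_{\tilde p}$, take $s=\max\{s'-r,\sigma_{\tilde p}\}$. Both sides of (iii) vanish, and (ii) is an equality since $\sigma_m\le s\le s'$. In (i), either $s=s'-r$ or both sides vanish.
\item Otherwise, take $s=s'$. Both sides of (i) and (iii) vanish, and (ii) is an equality.
\end{itemize}
Each step respects the capacity and rate constraints, and makes (\ref{step}) an equality for every $m$. Summing gives $S_m=C(m)+s(0)$. Taking $m=M$ shows that $s(0)=0$. The schedule is therefore feasible, and it saves $\int_\ell^MC(m)\,dm$. \done

\subsection{Proof for Theorem 3}
There are $n\le N+1$ epochs, counting a final incomplete one. Let $g_k=G_k-G_{k-1}$ and $H=4MB$.

Before the last slot of an epoch, a policy discharges less than $B$. Over the whole epoch, it therefore discharges at most $2B$ and charges at most $2B$. Hence $|g_k|\le H/2$.

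\textit{Learning.} The measure $w_1$ is uniform. Define
\begin{equation*}
\Lambda_k(\eta)=\eta^{-1}\ln\int e^{\eta G_k}dw_1 .
\end{equation*}
This is nondecreasing in $\eta$ by Jensen's inequality, and $\Lambda_0=0$. Hoeffding's lemma gives
\begin{align*}
\Lambda_k(\eta_k)-\Lambda_{k-1}(\eta_k)&=\eta_k^{-1}\ln\int e^{\eta_kg_k}dw_k\\
&\le\int g_k\,dw_k+\frac{H}{8\sqrt k}.
\end{align*}
Since $\eta_k$ is decreasing, summing over $k$ yields
\begin{equation}
\Lambda_n(\eta_n)\le\sum\nolimits_k\int g_k\,dw_k+\tfrac14H\sqrt n .
\label{hedge}
\end{equation}

\textit{Tracking.} The proposed action $a(t)$ lies in $[-d(t),r(t)]$. The executed action lies between $0$ and $a(t)$, so it is feasible. By concavity, the proposed actions would save at least $\sum_k\int g_k\,dw_k$. Each unit removed by the truncation costs at most $M$.

To bound the total truncation, consider the distance between $s(t)$ and the virtual state $\int s_m(t)\,dw_k\in[0,B]$. It starts at zero. In each slot, it decreases by exactly the amount truncated. Between epochs, it increases by at most $B$ times the total variation distance between $w_k$ and $w_{k+1}$.

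Up to a constant, $\ln(dw_{k+1}/dw_k)$ equals $\eta_{k+1}g_k-(\eta_k-\eta_{k+1})G_{k-1}$. The length of its range is at most
\begin{equation*}
\frac1{\sqrt{k+1}}+(k-1)\Big(\frac1{\sqrt k}-\frac1{\sqrt{k+1}}\Big)\le\frac{3}{2\sqrt k}.
\end{equation*}
Thus $dw_{k+1}/dw_k\ge e^{-3/(2\sqrt k)}$, and the total variation distance is at most $3/(2\sqrt k)$. The total truncation is at most $3B\sqrt n$, which costs at most $\frac34H\sqrt n$. With (\ref{hedge}), the savings of DHTA satisfy
\begin{equation*}
S\ge\Lambda_n(\eta_n)-H\sqrt n .
\end{equation*}

\textit{Conclusion.} By Markov's inequality, the set on which $G_n>\Lambda_n(\eta_n)+\eta_n^{-1}\ln(N+1)$ has $w_1$-measure at most $1/(N+1)$. Hence, outside a set of thresholds of length at most $M/N$,
\begin{equation}
G(m)\le S+H\sqrt{N+1}\,\big(1+\ln(N+1)\big).
\label{quantile}
\end{equation}
For these thresholds, Lemma 2 gives $0\le\Gamma(m,\varphi(m))\le x+\delta$. On the exceptional set, we use $\varphi\le1$. Lemma 1 now gives $y\le\Psi_{F,A}(x+\delta)+M/N$, and $M/N\le\delta$. \done

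\subsection{Proof for Theorem 4}
Let $F$ have atoms $\pi_i>0$ at prices $a_1<\dots<a_K$. If $K=1$, then $\Psi_{F,\rho F}=0$ and a constant price suffices. Assume $K\ge2$.

\textit{The process.} Put
\begin{equation*}
\kappa_{i,i+1}=\kappa_{i+1,i}=x/(a_{i+1}-a_i).
\end{equation*}
Let $X$ be the continuous-time chain that jumps from $i$ to a neighbor $j$ at rate $\kappa_{ij}/\pi_i$. It is reversible with stationary law $\pi$, and we start it from $\pi$. The drift of $a_X$ is $x/\pi_1$ in state $1$, is $-x/\pi_K$ in state $K$, and is zero elsewhere.

Independently of $X$, generate Poisson \emph{charge marks} at rate $\rho/2$ and \emph{discharge marks} at rate $1/2$. Let $\lambda=(1+\rho)/2$. Each mark produces a block of slots, whose price is the value of $a_X$ at that mark. The block has $B/\rho$ slots for a charge mark, and $B$ slots for a discharge mark. The price sequence is the concatenation of these blocks.

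Block lengths are \textit{i.i.d.} with mean $B/\lambda$, and they are independent of the block prices. Hence $p(t)\sim F$ for all $t$. In the long run, there are $B$ slots per unit of continuous time.

\textit{Online savings.} Reveal all block lengths to the policy. The conditional drift from one block to the next is at most $x/\pi_1$ times the conditional expected time that $X$ spends in state $1$ between the two marks. By stationarity, this bound has mean $x/\lambda$. The expected number of blocks in $T$ slots is $(\lambda/B+o(1))T$. By (\ref{parts}), $\E[S]\le(x+o(1))T$.

\textit{Throughput as a conductance.} Fix $m\in[a_1,a_K)$; other levels contribute nothing to $\Psi_{F,\rho F}$. Call a mark \emph{relevant} if it is a charge mark with price at most $m$, or a discharge mark with price above $m$. Relevant marks in state $i$ occur at the long-run rate
\begin{equation*}
k_i=\begin{cases}\rho\pi_i/2,&a_i\le m,\\ \pi_i/2,&a_i>m.\end{cases}
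\end{equation*}
Let $v_i$ be the probability, starting from state $i$, that the next relevant mark is a discharge mark. First-step analysis gives
\begin{equation}
\sum\nolimits_j\kappa_{ij}(v_j-v_i)+k_i\big(\ind\{a_i>m\}-v_i\big)=0 .
\label{kirchhoff}
\end{equation}

Policy $m$ is full after the block of a relevant charge mark, and empty after the block of a relevant discharge mark. It thus discharges at least $B$ whenever two consecutive relevant marks occur in that order. By the ergodic theorem, such pairs occur at rate $I=\sum_{a_i\le m}k_iv_i$ per unit of continuous time. Fatou's lemma gives $\liminf_T\varphi(m)\ge I$.

Now form an electrical network with conductances $\kappa_{ij}$ between neighboring states. Join state $i$ by a conductance $k_i$ to a terminal at voltage $0$ if $a_i\le m$, and to a terminal at voltage $1$ otherwise. Equation (\ref{kirchhoff}) is Kirchhoff's law, so $I$ is the effective conductance between the terminals.

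Thomson's principle \cite{lyons} states that every flow of strength $\phi$ between the terminals has energy at least $\phi^2/I$. Here the energy is the sum, over all edges, of the squared flow divided by the conductance.

\textit{A flow of small energy.} Let $\phi>0$ satisfy $\Gamma(m,\phi)\le x$, and define
\begin{equation*}
\chi(z)=\begin{cases}\big(\phi-\rho F(m)+\rho F(z)\big)^+,&z\le m,\\ \big(\phi-F(z)+F(m)\big)^+,&z>m.\end{cases}
\end{equation*}
Then $\int\chi\,dz=\Gamma(m,\phi)\le x$, so $\chi$ vanishes outside $[a_1,a_K)$. It is constant on each interval $[a_i,a_{i+1})$. It rises from $0$ to $\phi$ by jumps of at most $\rho\pi_i$ at the points $a_i\le m$. It then falls to $0$ by jumps of at most $\pi_i$ at the points $a_i>m$.

Send $\chi(a_i)$ from state $i$ to state $i+1$, and let the terminal edge at state $i$ carry the jump of $\chi$ at $a_i$. This is a flow of strength $\phi$.

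The edges between states have total energy $x^{-1}\int\chi^2dz\le\phi$. Each terminal edge carries at most $2k_i$, so the edges at each terminal have total energy at most $2\phi$. The energy is therefore at most $5\phi$, and $I\ge\phi/5$.

Take the largest admissible $\phi$ and integrate over $m$. Lemma 1 and Fatou's lemma give $\liminf_Ty\ge\Psi_{F,\rho F}(x)/5$.

If $\rho=1$, every block has $B$ slots, and can either fill or empty the storage. We may then count every mark as relevant, with its type determined by its price. This gives $k_i=\pi_i$ and an energy of at most $3\phi$. \done

\end{document}
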